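# How much data does Slow Feature Analysis need to recover the Successor Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow feature analysis (SFA) learns slowly varying functions of a time series. The successor representation (SR) summarizes the discounted future of a Markov chain. Seabrook and Wiskott (2024) showed that, on a one-hot trajectory of an ergodic chain, the matrices of SFA converge to symmetrized versions of the Laplacian, the transition matrix and the SR. This paper determines how long the trajectory has to be.

For every finite irreducible chain, averaging over $C(t_{\rm cov}+t_{\rm hit}\log(1/\delta))/\epsilon^2$ time points gives the slowness of all features simultaneously within a factor $1\pm\epsilon$, with probability $1-\delta$. Here $t_{\rm cov}$ and $t_{\rm hit}$ are the cover and hitting times of the additive reversibilization, and $C$ is universal. The bound does not depend on the discount factor or the horizon. For every reversible chain, a trajectory as long as the cover time is also necessary, up to a constant factor.

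## 1 Introduction

Two representation learning methods can agree in the limit of infinite data and still differ on any data set of realistic size. An equivalence between them is therefore most useful when it comes with the amount of experience needed for it to take effect. This paper studies that amount for two methods that are widely used to model spatial learning.

Slow feature analysis (SFA) searches for functions of a time series that change as little as possible over time (Wiskott & Sejnowski, 2002). Its variants maximize the correlation at a lag $\tau$ ($\tau$SFA), or a discounted sum of such correlations (LFSFA; Blaschke et al., 2006).

The successor representation (SR) describes a state by the expected discounted number of later visits to each state (Dayan, 1993). Its eigenvectors have been proposed as a model of grid cells (Stachenfeld et al., 2017).

Seabrook and Wiskott (2024, Theorems 4.2.1–4.2.4) connected the two methods, extending a relation between SFA and graph Laplacians found by Sprekeler (2011). On one-hot trajectories, LFSFA converges to the eigenvalue problem of a symmetrized SR matrix. Their theorems give no rate. Available concentration bounds for such matrices measure additive error and deteriorate with the mixing time and the horizon (Section 5.2). Additive error suits SFA poorly, because the features of interest are those whose slowness values are closest to zero.

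The current paper replaces these limits by multiplicative finite-sample bounds. Sections 2 and 3 introduce the SR and SFA matrices. Section 4 states the bounds, their consequences for eigenvectors, and lower bounds. Section 5 compares them with earlier work. Proofs are given in the appendices.

## 2 Successor Representation (SR)

### 2.1 Definition of SR

Let $(X_t)$ be an irreducible Markov chain on a set $\mathcal S$ of $n\ge2$ states. It has transition matrix $P$ and stationary distribution $\pi$, and $\Pi=\operatorname{diag}(\pi)$. The chain may be periodic or non-reversible. For a matrix $B$, put
$$B_{\rm rev}=\Pi^{-1}B^\top\Pi,\qquad B_{\rm add}=\tfrac12(B+B_{\rm rev}).$$
Given a discount factor $\gamma\in(0,1]$ and a finite horizon $\tau_{\max}\ge1$, the SR matrix and its row sum are
$$M=\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau P^\tau,\qquad \alpha=\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau .$$
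The associated Laplacians are
$$L_\tau=\Pi-\Pi(P^\tau)_{\rm add},\qquad \mathcal L=\alpha\Pi-\Pi M_{\rm add}=\sum_{\tau=1}^{\tau_{\max}}\gamma^\tau L_\tau .$$
They measure the slowness of a feature $f:\mathcal S\to\mathbb R$, since
$$2f^\top L_\tau f=d_\tau(f)^2:=\mathbb E_\pi\big(f(X_\tau)-f(X_0)\big)^2 .$$
The matrix $L_1$ is the directed Laplacian $L_{\rm dir}$ of Seabrook and Wiskott (2024).

### 2.2 Hitting and cover times

Throughout, $t_{\rm hit}$ and $t_{\rm cov}$ refer to the reversible chain $P_{\rm add}$. The first is the largest expected time needed to reach one state from another. The second is the expected time needed to visit every state, from the worst starting state. By Matthews (1988),
$$t_{\rm hit}\le t_{\rm cov}\le(1+\log n)\,t_{\rm hit}.\tag{1}$$

## 3 Slow Feature Analysis (SFA)

### 3.1 Type 2 SFA problems

Let $\mathbf x(t)$ be the one-hot encoding of $X_t$, and write $\langle\cdot\rangle_t=\frac1T\sum_{t=0}^{T-1}$. The uncentered (Type 2) problems are built from
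$$\begin{aligned}
\widehat\Omega_\tau&=\tfrac12\big\langle \mathbf x(t)\mathbf x(t+\tau)^\top+\mathbf x(t+\tau)\mathbf x(t)^\top\big\rangle_t,&
\widehat\Psi_\gamma&=\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau\widehat\Omega_\tau,\\
\widehat\Sigma_\tau&=\tfrac12\big\langle \mathbf x(t)\mathbf x(t)^\top+\mathbf x(t+\tau)\mathbf x(t+\tau)^\top\big\rangle_t,&
\widehat\Sigma&=\frac1\alpha\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau\widehat\Sigma_\tau .
\end{aligned}$$
These matrices use $T+\tau_{\max}$ observations. A finite-sample statement needs a convention for the two ends of the trajectory. The one above is the usual symmetrized estimator (see Klus et al., 2018), and it makes the following identities exact:
$$\widehat L_\tau:=\widehat\Sigma_\tau-\widehat\Omega_\tau=\tfrac12\big\langle(\mathbf x(t+\tau)-\mathbf x(t))(\mathbf x(t+\tau)-\mathbf x(t))^\top\big\rangle_t,$$
$$\widehat{\mathcal L}:=\alpha\widehat\Sigma-\widehat\Psi_\gamma=\sum_{\tau=1}^{\tau_{\max}}\gamma^\tau\widehat L_\tau .$$
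LFSFA solves $\widehat\Psi_\gamma w=\lambda\widehat\Sigma w$, and $\tau$SFA solves $\widehat\Omega_\tau w=\lambda\widehat\Sigma_\tau w$. The objective matrix of classical SFA is $\dot\Sigma=2\widehat L_1$.

### 3.2 Type 1 SFA problems

The centered (Type 1) problems first subtract the empirical mean $\widehat\pi=\widehat\Sigma\mathbf 1$ from the input. For LFSFA this gives
$$\Sigma=\widehat\Sigma-\widehat\pi\widehat\pi^\top,\qquad \Psi_\gamma=\widehat\Psi_\gamma-\alpha\widehat\pi\widehat\pi^\top,\qquad \alpha\Sigma-\Psi_\gamma=\widehat{\mathcal L}.\tag{2}$$
Centering leaves time differences unchanged, so $\dot\Sigma$ is the same for both types and tends to $2L_{\rm dir}$. The extra term $\pi\pi^\top$ printed in this limit in Theorem 4.2.2 of Seabrook and Wiskott (2024) should be omitted.

## 4 Results

For symmetric matrices, $A\approx_\epsilon B$ means $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$ in the positive semi-definite order. The letters $c$ and $C$ denote positive universal constants.

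### 4.1 Finite-sample theorems

The main result concerns LFSFA, and contains classical SFA as a special case.

**Theorem 4.1.1.** *Consider any irreducible chain with any initial distribution. Let $\gamma\in(0,1]$, $\tau_{\max}\ge1$ and $\epsilon,\delta\in(0,\frac12]$. If*
$$T\ge C\,\frac{t_{\rm cov}+t_{\rm hit}\log(1/\delta)}{\epsilon^2},\tag{3}$$
*then with probability at least $1-\delta$,*
$$\widehat\Sigma\approx_\epsilon\Pi\qquad\text{and}\qquad\alpha\widehat\Sigma-\widehat\Psi_\gamma\approx_\epsilon\alpha\Pi-\Pi M_{\rm add}.\tag{4}$$
*In the first relation, $\widehat\Sigma$ may be replaced by any fixed convex combination of the $\widehat\Sigma_\tau$ (proof: see Appendix D.1).*

Four consequences are immediate.

1. The matrix $\Pi^{-1/2}(\widehat\Psi_\gamma-\Pi M_{\rm add})\Pi^{-1/2}$ has norm at most $3\epsilon\alpha$, where $\alpha$ is the top eigenvalue of $M_{\rm add}$. Taking $\delta=T^{-2}$ recovers the almost sure limit $\widehat\Psi_\gamma\to\Pi M_{\rm add}$.
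2. For $\tau_{\max}=1$, the second relation reads $\dot\Sigma\approx_\epsilon2L_{\rm dir}$.
3. The Type 1 problem is covered by (2). Indeed, $f^\top\Sigma f=\min_a(f-a\mathbf 1)^\top\widehat\Sigma(f-a\mathbf 1)$, so $\Sigma\approx_\epsilon\Pi-\pi\pi^\top$.
4. Any other encoding of the states has the form $B^\top\mathbf x(t)$, and $\approx_\epsilon$ is preserved under $A\mapsto B^\top AB$. The single event (4) therefore covers all encodings and all non-linear expansions, including ones chosen from the data.

The remaining variant uses a single lag. Here some dependence on the lag is unavoidable (Section 4.4).

**Theorem 4.1.2.** *Consider any irreducible chain with any initial distribution. Let $\tau\ge1$ and $\epsilon,\delta\in(0,\frac12]$. If $T\ge C(t_{\rm hit}+\tau)\log(n/\delta)/\epsilon^2$, then with probability at least $1-\delta$ one has $\widehat\Sigma_\tau\approx_\epsilon\Pi$ and*
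$$\big|f^\top(\widehat L_\tau-L_\tau)f\big|\le\epsilon\max_{k\le\tau}f^\top L_kf\qquad\text{for all }f$$
*(proof: see Appendix D.2).*

If $P$ is reversible and has no eigenvalue below $-\frac35$, then $L_k\preceq5L_\tau$ for $k\le\tau$, and the conclusion gives $\widehat L_\tau\approx_{5\epsilon}L_\tau$. The eigenvalue condition holds whenever every state has self-transition probability at least $\frac15$.

### 4.2 Eigenvalues and eigenvectors

Write the eigenvalues of $M_{\rm add}$ as $\alpha-\mu_j$, where $0=\mu_0<\mu_1\le\dots\le\mu_{n-1}$. Let $w_j$ be corresponding $\Pi$-orthonormal eigenvectors. Write the LFSFA eigenvalues as $\alpha-\widehat\mu_j$ in the same order, with solutions scaled so that $\widehat w_j^\top\Pi\widehat w_j=1$.

**Theorem 4.2.1.** *On the event (4), for every $j\ge1$,*
$$\frac{1-\epsilon}{1+\epsilon}\le\frac{\widehat\mu_j}{\mu_j}\le\frac{1+\epsilon}{1-\epsilon},\qquad
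\sum_i\Big(\frac{\mu_i-\widehat\mu_j}{\mu_i+\widehat\mu_j}\Big)^2\big(w_i^\top\Pi\widehat w_j\big)^2\le4\epsilon^2$$
*(proof: see Appendix D.3).*

Thus the accuracy of a learnt feature depends only on ratios of slowness values, however small the values themselves are. For a reversible chain $M_{\rm add}=M$, so the $w_j$ are eigenvectors of the SR itself.

### 4.3 Lower bounds

**Theorem 4.3.1.** *Let $P$ be any irreducible reversible chain, and fix $\gamma$ and $\tau_{\max}$.*

1. *Suppose that, for some $\epsilon<1$, one of the relations in (4) holds with probability at least $\frac12$ from every initial state. Then $T+\tau_{\max}\ge t_{\rm cov}/2$.*
2. *Suppose that $P$ has no eigenvalue below $-\frac35$, and let $\delta\le\frac14$. For all sufficiently small $\epsilon$, the first relation in (4) fails with probability greater than $\delta$ at $T=\lfloor c(t_{\rm cov}+t_{\rm hit}\log(1/\delta))/\epsilon^2\rfloor$.*

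*(Proof: see Appendix D.4.)*

At fixed accuracy and confidence, the number of observations required for (4) is therefore of order $t_{\rm cov}+\tau_{\max}$ for each individual reversible chain. Under the eigenvalue condition, the whole expression (3) is sharp as $\epsilon\to0$.

### 4.4 Examples

*Gridworlds.* Seabrook and Wiskott (2024) simulate a uniform random walk in a rectangular open field. For a fixed aspect ratio, this walk has the usual planar orders $t_{\rm hit}\asymp n\log n$ and $t_{\rm cov}\asymp n\log^2n$ (see Levin & Peres, 2017). Hence order $n\log^2n$ time points suffice to learn all slowness values to fixed relative accuracy, for any discount factor.

*The reversibilization is needed.* Let the agent step clockwise around a ring of $n$ states, except that with probability $n^{-2}$ it jumps to a uniform state. This chain covers the ring in expected time $O(n)$, while $P_{\rm add}$ takes $O(n^2)$.

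Let $\omega$ be the angle of one step, and put $f(x)=\sqrt2\cos(\omega x)$. Then
$$f^\top L_1f=(1-n^{-2})(1-\cos\omega)+n^{-2}.$$
If $T\le n^2/4$ is a multiple of $n$, then with probability at least $\frac34$ no jump occurs, and $f^\top\widehat L_1f=1-\cos\omega$. The ratio of these two values tends to $0.951\ldots$. So (3) cannot hold with the cover and hitting times of $P$ itself.

*A single lag cannot be free.* Let a two-state chain switch with probability $1-1/\tau$, where $\tau\ge2$, so that $t_{\rm hit}\le2$. For $f=(1,-1)$, the value $f^\top L_\tau f$ is within $e^{-2}$ of $1$. With probability at least $1-2T/\tau$, the product $f(X_t)f(X_{t+\tau})$ is constant for $t<T$, and then $f^\top\widehat L_\tau f\in\{0,2\}$. Hence $\tau$SFA can require $T\ge c\tau$, in contrast to LFSFA.

## 5 Discussion

### 5.1 Key contributions

This paper strengthens the limit theorems of Seabrook and Wiskott (2024) to finite-sample bounds that hold for all features at once. For classical SFA and LFSFA, the error is multiplicative and the number of averaged time points is independent of the horizon. For every reversible chain, the required trajectory length at fixed accuracy is identified up to a constant factor, with no logarithmic loss.

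### 5.2 Relation to prior work

#### 5.2.1 Conceptual relations

The closest finite-sample result for $\widehat\Psi_\gamma$ is due to Qiu et al. (2020), who call $\widehat\Psi_\gamma/\alpha$ a co-occurrence matrix. They obtain additive error $\epsilon$ in the unweighted spectral norm from about $(t_{\rm mix}+\tau_{\max})/\epsilon^2$ steps, up to logarithms, where $t_{\rm mix}$ is the mixing time. Their bound permits signed weights and can be smaller than the cover time, but its conclusion is much weaker than (4). For uniform $\pi$ the limiting matrix has norm $1/n$, so even relative accuracy in norm costs a further factor $n^2$.

Hsu et al. (2019) analyze the normalized lag-one matrix of a reversible chain with absolute spectral gap $g$. They estimate this one number to relative error $\epsilon$ from about $1/(\pi_{\min}g\epsilon^2)$ steps, up to logarithms. Wolfer and Kontorovich (2019) treat a non-reversible analogue. Since $t_{\rm hit}\le2/(\pi_{\min}g)$, the bound (3) is at most $C\log(n/\delta)/(\pi_{\min}g\epsilon^2)$, and it is often far smaller. In a gridworld, it replaces $n^2$ by $n\log^2n$ while controlling every eigenvalue of the Laplacian.

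Webber et al. (2021) give asymptotic formulas for the estimation error of time-lagged eigenvalue problems. Multiplicative approximation of Laplacians is familiar from spectral sparsification (Spielman & Srivastava, 2011), including for polynomials of a random walk (Cheng et al., 2015). In that setting the graph is known, and edges or paths are drawn independently from a designed distribution.

#### 5.2.2 Technical relations

For reversible chains, the first relation in (4) is essentially the blanket time theorem of Ding et al. (2012), and no novelty is claimed for this relation. Appendix A derives the form needed here by chaining local time estimates, following Kahn et al. (2000). The new part of (4) is the second relation. It relies on the characterization of cover times by Ding et al. (2012).

Appendix B builds on the matrix martingale method of Tropp (2011), and on the idea of Hsu et al. (2011) of subtracting the linear part of the trace exponential. Stahl's theorem was previously applied to sums of random matrices by Tropp (2025). Lemma B.2.1 has the same aim as van Handel's (2018) dimension-free form of Rudelson's (1999) inequality, but it allows Markov dependence and exponential tails.

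### 5.3 Future perspectives

Three questions remain open. Firstly, for non-reversible chains (3) is attained by the ring in Section 4.4, but it is not optimal for every chain. Secondly, Theorem 4.1.2 involves $t_{\rm hit}\log n$, which can exceed $t_{\rm cov}$ by a logarithmic factor. Thirdly, the lower bounds concern the full matrices, and a few leading eigenvectors may be learnable before the state space has been covered.

---

# Appendices

The proof of Theorem 4.1.1 has three parts. Appendix A controls visit counts. Appendix B proves a concentration inequality for rank-one matrices that has no dimensional factor. Appendix C splits the LFSFA objective into products at dyadic time scales, whose errors form a geometric series.

The symbol $\lesssim$ hides a universal constant. A number $p\ge1$ is fixed, $p_k=2^kp$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. In any Euclidean space, $|\cdot|$ is the vector or operator norm and $\top$ is the adjoint. The inner product and norm of $L^2(\pi)$ are $(\cdot,\cdot)_\pi$ and $|\cdot|_\pi$.

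## A Markov Chains

### A.1 Commute times

Let $\mathcal E(g)=g^\top L_1g=(g,(I-P)g)_\pi$, and define
$$\rho(x,y)=\max\{(g(x)-g(y))^2:\mathcal E(g)\le1\},\qquad\rho_*=\max_{x,y}\rho(x,y).$$
By the Dirichlet principle and the commute time identity, $\rho$ is the commute time of $P_{\rm add}$ (Levin & Peres, 2017). Thus $\sqrt\rho$ is a metric and $t_{\rm hit}\le\rho_*\le2t_{\rm hit}$.

Consider successively finer partitions $\mathcal A_k$ of $\mathcal S$, with one cell for $k=0$ and at most $2^{2^k}$ cells in general. Let $\gamma_2$ be the infimum over such sequences of $\max_x\sum_k2^{k/2}\operatorname{diam}_{\sqrt\rho}\mathcal A_k(x)$, where $\mathcal A_k(x)$ is the cell of $x$. Ding et al. (2012, Theorem 1.9) prove that
$$c\gamma_2^2\le t_{\rm cov}\le C\gamma_2^2.\tag{5}$$

Take nearly optimal partitions and a state $o$. Put $\mathcal N_0=\{o\}$. For $k\ge1$, let $\mathcal N_k\supseteq\mathcal N_{k-1}$ contain one point from each cell of $\mathcal A_{k+\lfloor\log_2p\rfloor}$. Let $x_k$ be a point of $\mathcal N_k$ closest to $x$. With
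$$\Gamma=\Gamma_p=C_0(t_{\rm cov}+p\,t_{\rm hit})$$
for a large universal $C_0$, it follows that
$$\#\mathcal N_k\le e^{p_k},\qquad\sum_{k\ge0}\sqrt{p_k\,\rho(x,x_k)}\le\sqrt\Gamma,\qquad p\rho_*\le\Gamma.\tag{6}$$
In particular, $\mathcal N_k=\mathcal S$ for large $k$.

Define $r_\ell(x)=\pi_x^{-1}\sum_{t=0}^{\ell-1}P^t(x,x)$.

**Lemma A.1.1.** *For all $x,y$ there is a function $\phi_{xy}$ with*
$$(I-P)\phi_{xy}=\frac{\mathbf 1_x}{\pi_x}-\frac{\mathbf 1_y}{\pi_y},\qquad0\le\phi_{xy}\le\rho(x,y),\qquad\mathcal E(\phi_{xy})\le\rho(x,y).$$
*Moreover, $1/\pi_x\le\rho_*$, and*
$$r_\ell(x)\le\rho(x,y)+\frac1{\pi_x}\sum_{t<\ell}P^t(y,x),\qquad r_\ell(x)\le\rho_*+\ell.\tag{7}$$

*Proof.* Put $\phi_{xx}=0$. For $x\ne y$, let $\psi(z)$ be the probability of reaching $x$ before $y$ from $z$. The function $(I-P)\psi$ vanishes outside $\{x,y\}$ and has $\pi$-mean zero. It therefore equals $a(\mathbf 1_x/\pi_x-\mathbf 1_y/\pi_y)$ for some $a$. Pairing with $\psi$ gives $a=\mathcal E(\psi)\ge1/\rho(x,y)$. Take $\phi_{xy}=\psi/a$.

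From $x$, the probability of reaching $y$ before returning is $(I-P)\psi(x)=a/\pi_x$. The expected number of visits to $x$ before reaching $y$ is thus $\pi_x/a$, which lies between $1$ and $\pi_x\rho(x,y)$. This gives $1/\pi_x\le\rho_*$, and the strong Markov property gives the first part of (7). Averaging over $y\sim\pi$ gives the second. ∎

The function $\Phi_x=\sum_y\pi_y\phi_{xy}$ satisfies
$$(I-P)\Phi_x=\mathbf 1_x/\pi_x-1,\qquad0\le\Phi_x\le\rho_*.\tag{8}$$
By optional stopping, all expected hitting times of $P$ are at most $\rho_*$.

Let $N$ count the visits to $x$ during $\ell$ consecutive time points. Expanding $N^k$ and ordering the visit times gives Kac's moment bound, for any initial distribution:
$$\mathbb EN^k\le k!\,(\mathbb EN)\,\big(\pi_xr_\ell(x)\big)^{k-1}.\tag{9}$$

### A.2 Visit counts

From here on, unless stated otherwise, $(X_t)_{t\in\mathbb Z}$ is stationary, $T\ge\Gamma$, and
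$$\eta=\sqrt{\Gamma/T}\le1.$$
Put $\lambda_x(t)=\#\{0\le s<t:X_s=x\}/\pi_x$ and $\beta=\max_x|\lambda_x(T)/T-1|$.

**Lemma A.2.1.** $\|\beta\|_p\lesssim\eta$.

*Proof.* For the moment allow any $T\ge1$. Let $\lambda^*=\max_x\lambda_x$. With $\phi=\phi_{xy}$,
$$\lambda_x(t)-\lambda_y(t)=\phi(X_0)-\phi(X_t)+\sum_{s<t}\big(\phi(X_{s+1})-P\phi(X_s)\big).$$
The sum is a martingale. Its increments are bounded by $\rho(x,y)$, and its predictable variation is at most $2\lambda^*(t)\mathcal E(\phi)\le2\lambda^*(t)\rho(x,y)$.

Freedman's (1975) inequality concerns a martingale with increments bounded by $b$. It bounds by $2\exp(-a^2/(2v+2ab))$ the probability of reaching absolute value $a$ while the predictable variation is at most $v$. Hence for $q\ge1$, outside an event of probability $2e^{-q}$,
$$|\lambda_x(t)-\lambda_y(t)|\lesssim\sqrt{qT\rho(x,y)}+q\rho(x,y)\qquad\text{whenever }\lambda^*(t)\le3T.$$

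Apply this with $q=5p_k$ to all pairs in $\mathcal N_k\times\mathcal N_{k+1}$, for all $k$. The total failure probability is at most $\sum_k2e^{-2p_k}\le e^{-p}$. Sum along $x_0,x_1,\dots$, using $\rho(x_k,x_{k+1})\le4\rho(x,x_k)$ and (6). Since $\sum_x\pi_x\lambda_x(t)=t$, this gives
$$\max_x|\lambda_x(t)-t|\le C_1(\sqrt{T\Gamma}+\Gamma)\qquad\text{whenever }\lambda^*(t)\le3T.\tag{10}$$

Suppose $T\ge C_2\Gamma$, with $C_2\ge1$ so large that the right side of (10) is at most $T$. One step increases $\lambda^*$ by at most $\rho_*\le T$. Induction using (10) then shows that $\lambda^*(t)\le2T$ for all $t\le T$, so (10) applies at $t=T$. If instead $T<C_2\Gamma$, apply this conclusion to $T'=\lceil C_2\Gamma\rceil$ to get $\lambda^*(T)\le2T'$.

In both cases, $\mathbb P\big(\beta>C(\sqrt{\Gamma_p/T}+\Gamma_p/T)\big)\le e^{-p}$. This holds for every $p\ge1$, and $\Gamma_q\le(q/p)\Gamma_p$ for $q\ge p$. For $T\ge\Gamma_p$ it follows that $\mathbb P(\beta>2C\eta q/p)\le e^{-q}$ for all $q\ge p$. Integrating this tail proves the lemma. ∎

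## B Random Matrices

### B.1 Sliding windows

The function $\operatorname{tr}\exp$ is convex and increasing on symmetric matrices. Two further facts are used, for a fixed symmetric matrix $Y$.

* Lieb's (1973) concavity theorem implies $\mathbb E\operatorname{tr}e^{Y+Z}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^Z)$ for random symmetric $Z$ (Tropp, 2011).
* Stahl's (2013) theorem states that, for $A\succeq0$, there is a compactly supported positive measure $\nu$ on $[0,\infty)$ with $\operatorname{tr}e^{Y+sA}=\int e^{sz}\,d\nu(z)$ for all real $s$.

**Lemma B.1.1.** *Let $0\preceq A\preceq D$ be bounded random matrices, and let $|a|\le\frac12$. Then*
$$\mathbb E\operatorname{tr}\exp\big(Y+a(A-\mathbb EA)\big)\le\operatorname{tr}\exp\big(Y+4a^2\,\mathbb E(e^D-I)\big).$$

*Proof.* Put $F(Z)=\operatorname{tr}e^{Y+Z}$, and let $\sigma$ be an independent random sign. By convexity and symmetrization, the left side is at most $\mathbb EF(2a\sigma A)$. For $z\ge0$ one has $\cosh(2az)\le1+4a^2(e^z-1)$. Stahl's theorem and monotonicity therefore give
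$$\mathbb E_\sigma F(2a\sigma A)\le(1-4a^2)F(0)+4a^2F(A)\le\mathbb E_\chi F(\chi D),$$
where $\chi$ is an independent Bernoulli variable with mean $4a^2$. Now apply Lieb's theorem and $\log\mathbb Ee^{\chi D}\preceq4a^2\mathbb E(e^D-I)$. ∎

**Lemma B.1.2.** *Let $0\preceq A_t\preceq D_t$ be fixed functions of $(X_t,\dots,X_{t+b})$, where $b\ge1$. Put $V=\mathbb E(e^{D_0}-I)$. For every deterministic $H\succeq0$ and $0<a\le\frac12$, there is a random $R\ge0$ with*
$$\pm\big(\langle A_t\rangle_t-\mathbb EA_0\big)\preceq(3\beta+4a)V+\frac b{aT}(H+RI),\qquad
\mathbb Ee^R\le2+\frac{16a^2T}b\operatorname{tr}(e^{-H}V).$$

*Proof.* Let $\bar A(x)$ and $\bar V(x)$ be the conditional means of $A_0$ and $e^{D_0}-I$ given $X_0=x$. Fix a sign and a residue class modulo $b$, containing $T_i$ of the times $0,\dots,T-1$. Summing over these times, put
$$Y=\sum_t\big[\pm a(A_t-\bar A(X_t))-4a^2\bar V(X_t)\big].$$
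The summands preceding the one at time $t$ are determined by the chain up to time $t$. Successive conditioning and Lemma B.1.1 thus give $\mathbb E\operatorname{tr}e^{Y-H}\le\operatorname{tr}e^{-H}$. Since $\mathbb EY=-4a^2T_iV$,
$$\mathbb E\operatorname{tr}\big(e^{Y-H}-e^{-H}-e^{-H}Y\big)\le4a^2T_i\operatorname{tr}(e^{-H}V).\tag{11}$$

Let $(y_j,u_j)$ and $(z_k,u'_k)$ be orthonormal eigenpairs of $Y-H$ and $-H$. The trace on the left of (11) equals
$$\sum_{j,k}(u_j^\top u'_k)^2\big[e^{y_j}-e^{z_k}(1+y_j-z_k)\big].$$
Every bracket is non-negative. If $y_j\ge0$, the bracket is at least $e^{y_j}-1-y_j$, because $z_k\le0$ and $e^z(1+y_j-z)$ increases for $z\le y_j$. Hence the trace is at least $e^{R'}-1-R'\ge\frac12e^{R'}-1$, where $R'=\max(\lambda_{\max}(Y-H),0)$.

For each residue class take the larger $R'$ of the two signs, and let $R$ be the average over the $b$ classes. Convexity and (11) give the bound on $\mathbb Ee^R$. Summing $Y\preceq H+R'I$ over the classes gives
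$$\pm\langle A_t-\bar A(X_t)\rangle_t\preceq4a\langle\bar V(X_t)\rangle_t+\frac b{aT}(H+RI).$$
Finally, $0\preceq\bar A(x)\preceq\bar V(x)$. The definition of $\beta$ therefore gives $\langle\bar V(X_t)\rangle_t\preceq(1+\beta)V$ and $\pm(\langle\bar A(X_t)\rangle_t-\mathbb EA_0)\preceq\beta V$. ∎

### B.2 Removing the dimension

**Lemma B.2.1.** *Let the vector $v_t$ be a fixed function of $(X_t,\dots,X_{t+b})$, and write $v=v_0$. Let $K\succeq pI$ and $W>0$ be deterministic. Suppose that*
$$S=\mathbb E\big[e^{v^\top Kv/W}vv^\top\big]\qquad\text{satisfies}\qquad|S|\lesssim1,\quad\operatorname{tr}(e^{-K}S)\lesssim1.$$
*Then*
$$\big\|\,|\langle v_tv_t^\top\rangle_t-\mathbb Evv^\top|\,\big\|_p\lesssim\eta+\sqrt{bW/T}+bW/T.$$

*Proof.* Partition $\{v\ne0\}$ into the events $E_j=\{p_j\le v^\top Kv/|v|^2<2p_j\}$ for $j\ge0$. Let $S_j$ be the contribution of $E_j$ to $S$. Using functional calculus for $K$, define
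$$B_j=(I+K/p_j)^{1/2},\qquad H_j=2\min(K,p_j),\qquad A^{(j)}=\frac{p_j}{2W}\mathbf 1_{E_j}B_jvv^\top B_j.$$
Then $|A^{(j)}|\le v^\top Kv/W$, and so
$$V_j:=\mathbb E(e^{A^{(j)}}-I)\preceq\frac{p_j}{2W}B_jS_jB_j.$$

For $z\ge0$,
$$(1+z/p_j)e^{-2\min(z,p_j)}\le2e^{-z}+(1+z/p_j)e^{-2p_j}.$$
On $E_j$ one has $|B_jv|^2\le3|v|^2$, and Jensen's inequality gives $|v|^2e^{-2p_j}\le v^\top e^{-K}v$. Hence $v^\top B_je^{-H_j}B_jv\le5v^\top e^{-K}v$ on $E_j$. It follows that $\operatorname{tr}(e^{-H_j}V_j)\lesssim p_j/W$.

Apply Lemma B.1.2 with $A=D=A^{(j)}$, $H=H_j$ and $a=\min(\frac12,\sqrt{bW/T})$. The resulting variable satisfies $\mathbb Ee^{R_j}\lesssim p_j$, so $\|R_j\|_p\lesssim p+j$. Multiply the matrix inequality by $2W/p_j$, conjugate it by $B_j^{-1}$, and sum over $j$:
$$\pm\big(\langle v_tv_t^\top\rangle_t-\mathbb Evv^\top\big)\preceq(3\beta+4a)S+\frac{2bW}{aT}\sum_j\frac{B_j^{-2}H_j+R_jI}{p_j}.$$
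On an eigenvector of $K$ with eigenvalue $z$, the matrix $\sum_jB_j^{-2}H_j/p_j$ is at most $2\sum_j\min(z/p_j,p_j/z)\le8$. Also $\|\sum_jR_j/p_j\|_p\lesssim1$. Lemma A.2.1 completes the proof. ∎

## C SFA

### C.1 Means and increments

Write $g_t=g(X_t)$, and similarly for other functions. Define
$$|g|_\ell^2=\ell\,\mathcal E(g)+\ell^2|(I-P)g|_\pi^2.$$
This is a Euclidean norm on functions of $\pi$-mean zero. A *probe of scale $\ell$* is a random linear functional of one of two kinds. Its *admissible* arguments have $\pi$-mean zero and satisfy the stated norm bound.

* A *mean* is $u\mapsto\frac1\ell\sum_{t\in J}u_t$, where $J$ is an interval of $\ell$ time points and $|u|_\pi\le1$.
* An *increment* is $g\mapsto g_{s'}-g_s$, where $0\le s'-s\le\ell$ and $|g|_\ell\le1$.

**Lemma C.1.1.** *A probe of scale $\ell$ is the inner product of its argument with a random vector $v$, in a Euclidean space where admissible arguments have norm at most $1$. There are a deterministic $K\succeq pI$ and a random $\xi\ge0$ with the following properties, where $0<c_0\le\log2$ is universal.*

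1. *$v^\top Kv\le16\Gamma\xi/\ell$.*
2. *For an increment, $\xi=1$. For a mean, $\mathbb E[e^{c_0\xi}\mid X_s,X_{s'}]\le2$ whenever $s\le s'$ and $J$ avoids the open interval $(s,s')$.*
3. *Let $Z\ge0$ be random. For a mean, assume $\mathbb E[Z^2\mid X_t]\le2$ for all $t\in J$. For an increment, assume $\mathbb E[Z^2\mid X_s,X_{s'}]\le2$. Then $S=\mathbb E[Zvv^\top]$ satisfies $|S|\lesssim1$ and $\operatorname{tr}(e^{-K}S)\lesssim1$.*

*Proof.* **Increments.** Use the norm $|\cdot|_\ell$. Let $e_x$ represent the functional $g\mapsto g(x)-g(o)$, so that $v=e_{X_{s'}}-e_{X_s}$ and $|e_x-e_y|^2\le\rho(x,y)/\ell$. Let $Q_k$ project onto the orthogonal complement of $\{e_x:x\in\mathcal N_k\}$, and put
$$K=4\sum_{k\ge0}p_kQ_k.$$
Since $Q_0=I$, one has $K\succeq pI$. Since $|Q_ke_x|^2\le\rho(x,x_k)/\ell$, (6) gives $e_x^\top Ke_x\le4\Gamma/\ell$. This proves property 1.

The difference $g_{s'}-g_s$ is the sum of the martingale differences $g_{t+1}-(Pg)_t$, minus the sum of the terms $((I-P)g)_t$. Its $L^2$ norm is therefore at most
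$$\sqrt{2\ell\mathcal E(g)}+\ell|(I-P)g|_\pi\le\sqrt3\,|g|_\ell.$$
Conditioning on $X_s,X_{s'}$ gives $|S|\lesssim1$. The projection $Q_k-Q_{k+1}$ has rank at most $e^{2p_k}$, and $K\succeq4p_kI$ on its range. Thus $\operatorname{tr}e^{-K}\le\sum_ke^{-2p_k}\le1$, which proves property 3.

**Means with $\ell\le\rho_*$.** Work in $L^2(\pi)$ and write $r=r_\ell$. By (7) and (6), $r\le2\rho_*\le2\Gamma/p$. Let $N_x$ count the visits to $x$ during $J$, and put
$$v(x)=\frac{N_x}{\ell\pi_x},\qquad K=\operatorname{diag}\Big(\frac{8\Gamma}{r(x)}\Big),\qquad\xi=\frac1\ell\sum_x\frac{N_x^2}{\pi_xr(x)}.$$
Property 1 and $K\succeq pI$ are immediate.

Let $G_t$ be the number of visits to the state $X_t$ during $[t,t+\ell)$, divided by $\pi_{X_t}r(X_t)$. By (9), $\mathbb E[G_t^k\mid X_t]\le k!$. Counting ordered pairs of visits gives
$$N_x^2\le2\pi_xr(x)\sum_{t\in J}\mathbf 1\{X_t=x\}G_t.\tag{12}$$
Hence $\xi\le\frac2\ell\sum_{t\in J}G_t$, and Jensen's inequality yields
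$$\mathbb Ee^{\xi/4}\le2.\tag{13}$$
This holds for every initial distribution. It also holds if the counts are taken over a shorter interval.

For property 3, the inequality $(v,u)_\pi^2\le\frac1\ell\sum_{t\in J}u_t^2$ and conditioning on each $X_t$ give $|S|\lesssim1$. By (12) and the conditional Cauchy–Schwarz inequality,
$$\operatorname{tr}(e^{-K}S)\lesssim\frac1\ell\sum_x\pi_xr(x)e^{-8\Gamma/r(x)}.$$
Assign to $x$ the least $k\ge0$ with $r(x)\ge2\Gamma/p_k$. Then $r(x)\le4\Gamma/p_k$, and (6) gives $\rho(x,x_k)\le\Gamma/p_k\le r(x)/2$. By (7),
$$\pi_xr(x)\le2\sum_{t<\ell}P^t(x_k,x).$$
The sum of $\pi_xr(x)$ over the states assigned to $k$ is thus at most $2\ell\,\#\mathcal N_k$. Consequently, $\operatorname{tr}(e^{-K}S)\lesssim\sum_ke^{p_k-2p_k}\lesssim1$.

**Means with $\ell>\rho_*$.** In $L^2(\pi)$, put
$$U=\sum_{t\in J}\Big(\frac{\mathbf 1_{X_t}}{\pi_{X_t}}-1\Big),\qquad v=\frac U\ell,\qquad K=pI,\qquad\xi=\frac{|U|_\pi^2}{\ell\rho_*}.$$
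Property 1 follows from $p\rho_*\le\Gamma$.

Split $J$ into $k=\lceil\ell/\lfloor\rho_*\rfloor\rceil\le3\ell/\rho_*$ consecutive pieces $[t_{i-1},t_i)$, each of length at most $\lfloor\rho_*\rfloor$. Let $U_i$ be the part of $U$ from piece $i$. Then $|U_i|_\pi^2\le2\rho_*^2\xi_i$, where $\xi_i$ is the variable in (13) for that piece at scale $\lfloor\rho_*\rfloor$.

Let $\Phi(z)\in L^2(\pi)$ be the function $x\mapsto\Phi_x(z)$. By (8), the vectors
$$\Delta_i=\big(U_i+\Phi(X_{t_i})-\Phi(X_{t_{i-1}})\big)/\rho_*$$
are martingale differences, and $|\Delta_i|^2\le4\xi_i+2$. Conditionally on the past, (13) gives $\mathbb Ee^{c|\Delta_i|^2}\le2$. Since $\Delta_i$ is centered, this implies $\mathbb Ee^{(y,\Delta_i)}\le e^{C|y|^2}$ for all $y$. Expanding the square and using Cauchy–Schwarz, for all $\theta\ge0$ below a universal constant,
$$\mathbb Ee^{\theta|y+\Delta_i|^2}\le\exp\big((\theta+C\theta^2)|y|^2+C\theta\big).$$
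Iterate this from $i=k$ down to $i=1$, starting with $\theta=c'/k$. For small universal $c'$, the coefficient stays below $2c'/k$. Hence $\mathbb E\exp(c'|\sum_i\Delta_i|^2/k)\lesssim1$.

Since $\xi\le6|\sum_i\Delta_i|^2/k+2$, it follows that $\mathbb Ee^{c\xi}\le2$ for a small universal $c$. Again this holds for every initial distribution and for shorter intervals. The bound $|S|\lesssim1$ follows as for short means, after centering $u$. Moreover, $\operatorname{tr}S\le\mathbb E[Z\xi]\lesssim1$. This proves property 3.

**Conditioning.** It remains to prove property 2 for means. Split $J$ into $J^-\subseteq(-\infty,s]$ and $J^+\subseteq[s',\infty)$. Since $\xi$ is a positive semi-definite quadratic form in the visit counts, $\xi\le2\xi(J^-)+2\xi(J^+)$.

Given $X_s$ and $X_{s'}$, the process after $s'$ is a $P$-chain, and the process read backwards from $s$ is a $P_{\rm rev}$-chain. These two chains have the same $\pi$, $\rho$ and $r_\ell$. The exponential bounds above therefore apply to both parts, and Cauchy–Schwarz finishes the proof. ∎

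Since $K\succeq pI$ and $\|\xi\|_p\lesssim p$, property 1 also gives
$$\big\||v|^2\big\|_p\lesssim\Gamma/\ell.\tag{14}$$

### C.2 Products of probes

Let $F_t$ be the time shift by $t$ of a function $F_0$ of the trajectory, which depends on some arguments. Define the seminorm
$$[F_t]=\Big\|\sup\big|\langle F_t\rangle_t-\mathbb EF_0\big|\Big\|_p,$$
where the supremum is over the arguments under consideration.

**Lemma C.2.1.** *Take two probes, each of scale at least $\ell$, that involve only times in a common interval $[t_0,t_0+b]$ with $b\ge\ell$. If one is a mean and the other an increment, assume that $J$ avoids $(s,s')$. Let $F_0$ be their product. Then, over admissible arguments,*
$$[F_t]\lesssim\eta\sqrt{b/\ell}.$$

*Proof.* Let $(v,K,\xi)$ and $(v',K',\xi')$ be given by Lemma C.1.1. Consider $v\oplus v'$ and $K\oplus K'$, with $W=64\Gamma/(c_0\ell)$. The exponential weight $Z$ in Lemma B.2.1 satisfies $Z^2\le e^{c_0(\xi+\xi')/2}$. By property 2 and Cauchy–Schwarz, it meets the assumption of property 3 for both probes.

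The norm of a positive semi-definite block matrix is at most the sum of the norms of its diagonal blocks. Lemma B.2.1 therefore applies. Its off-diagonal block gives $[F_t]\lesssim z+z^2$, where $z=\eta\sqrt{b/\ell}$. This proves the claim if $z\le1$.

If $z>1$, apply the bound just proved to the product of each probe with itself, taking both $b$ and $\ell$ equal to its own scale. Each squared probe has expectation at most $3$, so the supremum of its time average has $L^p$ norm $\lesssim1$. The inequality $2|yy'|\le y^2+y'^2$ now gives $[F_t]\lesssim1\le z$. ∎

### C.3 Equal weights

Let $\mathcal F_m$ be the set of functions $f$ with $\pi$-mean zero and $\max_{\tau\le m}d_\tau(f)\le1$. For $f\in\mathcal F_m$, put
$$g=\frac1m\sum_{\tau=0}^{m-1}P^\tau f,\qquad u=f-g.$$
Jensen's inequality gives $|f-P^\tau f|_\pi\le d_\tau(f)$, and hence $|u|_\pi\le1$. Also $m(I-P)g=f-P^mf$, so
$$m\mathcal E(g)=(f-u,f-P^mf)_\pi\le\tfrac12+1.$$
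It follows that
$$|u|_\pi\le1,\qquad|g|_\ell^2\le\frac{5\ell}{2m}\quad(\ell\le m),\qquad\max_{x,y}(g(x)-g(y))^2\le\frac{3\rho_*}{2m}.\tag{15}$$

**Lemma C.3.1.** *For every $m\ge1$, with the supremum taken over $f\in\mathcal F_m$,*
$$\Big[\frac1m\sum_{\tau=1}^m(f_{t+\tau}-f_t)^2\Big]\lesssim\eta.$$

*Proof.* Cancelling common terms and using stationarity shows that shifting time by $k\ge0$ costs at most
$$[F_{t+k}-F_t]\le\frac2T\Big\|\sup_f\Big|\sum_{t=0}^{\min(k,T)-1}F_t\Big|\Big\|_p.\tag{16}$$

**Reduction to three products.** Expand
$$(f_{t+\tau}-f_t)^2=(g_{t+\tau}-g_t)^2+u_t^2+u_{t+\tau}^2-2u_tu_{t+\tau}-2u_t(g_{t+\tau}-g_t)+2u_{t+\tau}(g_{t+\tau}-g_t).$$
The first term has seminorm $\lesssim\eta$ by Lemma C.2.1 with $b=\ell=m$. So do the next two, by Lemma A.2.1.

The last term is the shift by $\tau$ of $-2u_t(g_{t-\tau}-g_t)$. By (16), Cauchy–Schwarz and (15), this shift costs at most a constant times
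$$\frac1T\,\sqrt m\;\big\|\sqrt{T(1+\beta)}\big\|_p\,\sqrt{\rho_*/m}\lesssim\eta.$$
After averaging over $\tau$, it remains to prove $[u_th_t]\lesssim\eta$ for each of
$$h_t^{(1)}=\frac1m\sum_{\tau=1}^mu_{t+\tau},\qquad h_t^{(2)}=\frac1m\sum_{\tau=1}^m(g_{t+\tau}-g_t),\qquad h_t^{(3)}=\frac1m\sum_{\tau=1}^m(g_{t-\tau}-g_t).$$
Up to sign, each is a convex combination of probes of scale $m$, with arguments of norm at most $2$.

**Dyadic decomposition.** Let $h$ be $h^{(1)}$ or $h^{(2)}$. Put $\bar u_t^\ell=\frac1\ell\sum_{i=0}^{\ell-1}u_{t-i}$, and let $\ell_0$ be the largest power of two not exceeding $m$. Since $\bar u_t^{2\ell}=\frac12(\bar u_t^\ell+\bar u_{t-\ell}^\ell)$,
$$u_t=\bar u_t^{\ell_0}+\frac12\sum_\ell\big(\bar u_t^\ell-\bar u_{t-\ell}^\ell\big),$$
where $\ell$ runs over the powers of two below $\ell_0$. In each use of Lemma C.2.1 below, the backward mean ends at time $t$ and any increment starts at time $t$ or later. The condition on $J$ is therefore satisfied.

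Lemma C.2.1 gives $[\bar u_t^{\ell_0}h_t]\lesssim\eta$. By (16) and (14), replacing $\bar u_{t-\ell}^\ell h_t$ by $\bar u_t^\ell h_{t+\ell}$ costs at most a constant times
$$\frac\ell T\sqrt{\frac\Gamma\ell}\sqrt{\frac\Gamma m}\le\eta\sqrt{\ell/m}.$$
The term at scale $\ell$ then becomes $\bar u_t^\ell(h_t-h_{t+\ell})$, where
$$\begin{aligned}
h_t^{(1)}-h_{t+\ell}^{(1)}&=\frac\ell m\big(\bar u_{t+\ell}^\ell-\bar u_{t+m+\ell}^\ell\big),\\
h_t^{(2)}-h_{t+\ell}^{(2)}&=(g_{t+\ell}-g_t)-\frac\ell m\cdot\frac1\ell\sum_{i=1}^\ell(g_{t+m+i}-g_{t+i}).
\end{aligned}$$

For the terms with prefactor $\ell/m$, apply Lemma C.2.1 with $b=3m$. They contribute $\lesssim(\ell/m)\,\eta\sqrt{m/\ell}=\eta\sqrt{\ell/m}$. For $\bar u_t^\ell(g_{t+\ell}-g_t)$, apply it with $b=2\ell$. Since $|g|_\ell\lesssim\sqrt{\ell/m}$ by (15), this term obeys the same bound.

The sum of $\sqrt{\ell/m}$ over dyadic $\ell\le m$ is bounded, which proves the claim for $h^{(1)}$ and $h^{(2)}$. For $h^{(3)}$, negate every time offset in this argument. This is allowed because (14) and Lemma C.2.1 do not depend on which probe comes first. ∎

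## D Finite-Sample Theorems

### D.1 SFA and LFSFA

*Proof of Theorem 4.1.1.* **Stationary start.** Any fixed convex combination of the $\widehat\Sigma_\tau$ is a convex combination of time shifts of $\widehat\Sigma_0$. By Lemma A.2.1, its relative error has $L^p$ norm $\lesssim\eta$.

For $\widehat{\mathcal L}$, put $\kappa_\tau=\gamma^\tau\mathbf 1\{\tau\le\tau_{\max}\}$. Let $m_0$ be the largest integer with $\kappa_{m_0}\ge\kappa_1/2$. Then $\kappa_{jm_0+1}\le2^{-j}\kappa_1$ for all $j\ge0$.

Fix a non-constant $f$ and let $d=\max_{\tau\le m_0}d_\tau(f)$. The triangle inequality and stationarity give $d_\tau\le d_s+d_{|\tau-s|}$. This has two consequences. Firstly, $\max_{\tau\le m}d_\tau\le\lceil m/m_0\rceil d$ for every $m$. Secondly, squaring and averaging over $1\le s\le m_0$ gives
$$d^2\le\frac6{m_0}\sum_{s=1}^{m_0}d_s^2\le\frac{24}{m_0\kappa_1}f^\top\mathcal Lf.$$

Summation by parts yields
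$$2f^\top\widehat{\mathcal L}f=\sum_{m\ge1}(\kappa_m-\kappa_{m+1})\,m\,\Big\langle\frac1m\sum_{\tau=1}^m(f_{t+\tau}-f_t)^2\Big\rangle_t.$$
Let $Z_m$ be the random supremum whose $L^p$ norm is bounded in Lemma C.3.1. Both $\widehat{\mathcal L}$ and $\mathcal L$ annihilate constants, so
$$\sup_f\frac{|f^\top(\widehat{\mathcal L}-\mathcal L)f|}{f^\top\mathcal Lf}\le\frac{12}{m_0\kappa_1}\sum_{m\ge1}(\kappa_m-\kappa_{m+1})\,m\lceil m/m_0\rceil^2Z_m.$$
Grouping by $j=\lceil m/m_0\rceil$ shows that the coefficients sum to at most $12\sum_jj^32^{1-j}\lesssim1$. Hence this relative error also has $L^p$ norm $\lesssim\eta$.

Take $p=\log(4/\delta)$ and choose $C$ in (3) large. By Markov's inequality, for each fixed averaging interval of length at least $T/2$, both relations in (4) hold with accuracy $\epsilon/2$, except with probability $\delta/4$.

**Arbitrary start.** Write $\widehat\Sigma\oplus\widehat{\mathcal L}=\langle B_t\rangle_t$, where $B_t\succeq0$ is a fixed function of $(X_t,X_{t+1},\dots)$. Fix a state $x$. Let $\sigma\ge0$ be its first hitting time for the stationary chain, and put $k=\lceil2\rho_*\rceil$. By the remark after (8), $\mathbb P(\sigma\le k)\ge\frac12$. On this event,
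$$\sum_{t=k}^{T-1}B_t\preceq\sum_{t=\sigma}^{\sigma+T-1}B_t\preceq\sum_{t=0}^{T+k-1}B_t.$$
By (3), $k\le\epsilon T/4$. If both outer sums have accuracy $\epsilon/2$, the middle sum therefore has accuracy $\epsilon$. The strong Markov property gives
$$\tfrac12\,\mathbb P_x\big((4)\text{ fails}\big)\le2\cdot\delta/4.$$
Averaging over the initial state completes the proof. ∎

### D.2 τSFA

*Proof of Theorem 4.1.2.* By (1) and Theorem 4.1.1, $\widehat\Sigma_\tau\approx_\epsilon\Pi$ except with probability $\delta/2$. For the second claim take $p=\log(8n/\delta)$, so that $\Gamma\lesssim p\rho_*$, and begin with a stationary chain.

Consider pairs $(g,u)$, where $g$ has mean zero, with squared norm $|g|_\tau^2+|u|_\pi^2$. This space has dimension at most $2n$. Put $f=g+u$, $q_t=(f_{t+\tau}-f_t)^2$ and $\theta=1/(12(\rho_*+\tau))$. Define $A_0\preceq D_0$ by the quadratic forms
$$A_0:\ \theta\sum_{t=0}^{\tau-1}q_t,\qquad D_0:\ 3\theta\sum_{t=0}^{\tau-1}(g_{t+\tau}-g_t)^2+3\theta\sum_{t=0}^{2\tau-1}u_t^2.$$

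The matrix $D_0$ is block diagonal. Its first block has norm at most $3\theta\rho_*\le1$. By the increment estimate in Lemma C.1.1, this block has expectation at most $9\theta\tau I$. Its second block is diagonal, with entries $3\theta\lambda_x(2\tau)$. By (9) and (7),
$$\mathbb Ee^{3\theta\lambda_x(2\tau)}-1\le\sum_{k\ge1}(3\theta)^k\,2\tau\,(\rho_*+2\tau)^{k-1}\le12\theta\tau.$$
Hence $\mathbb E(e^{D_0}-I)\preceq18\theta\tau I$.

Apply Lemma B.1.2 with $H=0$, $b=2\tau$ and $a=\sqrt{p/(\theta T)}\le\frac12$. Then $\mathbb Ee^R\lesssim np$, so $\|R\|_p\lesssim p$. Divide by $\theta\tau$ and use (15) with $m=\tau$. For $\bar q_t=\frac1\tau\sum_{i=0}^{\tau-1}q_{t+i}$, this gives
$$[\bar q_t]\lesssim\eta+a\lesssim\sqrt{p(\rho_*+\tau)/T}\qquad\text{over }f\in\mathcal F_\tau.$$
On each fixed interval of length at least $T/2$, the average of $\bar q_t$ is thus within $\epsilon/2$ of $d_\tau(f)^2\le1$ for all $f\in\mathcal F_\tau$, except with probability $\delta/8$.

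With $\sigma$ and $k$ as in Appendix D.1, on the event $\sigma\le k$,
$$\sum_{t=k}^{T-\tau-1}\bar q_t\le\sum_{t=\sigma}^{\sigma+T-1}q_t\le\sum_{t=-\tau}^{T+k-1}\bar q_t.$$
Since $k+\tau\le\epsilon T/4$, the same strong Markov argument applies. From any initial state, $|\langle q_t\rangle_t-d_\tau(f)^2|\le\epsilon$ on $\mathcal F_\tau$, except with probability $\delta/2$. Centering and rescaling $f$ proves the claim. ∎

### D.3 Eigenvalues and eigenvectors

*Proof of Theorem 4.2.1.* The numbers $\mu_j$ and $\widehat\mu_j$ are the generalized eigenvalues of $(\mathcal L,\Pi)$ and $(\widehat{\mathcal L},\widehat\Sigma)$. The first claim follows from the Courant–Fischer theorem.

Write $w=\widehat w_j$ and $\mu=\widehat\mu_j>0$. Put
$$B=\mathcal L+\mu\Pi,\qquad E=(\mathcal L-\widehat{\mathcal L})-\mu(\Pi-\widehat\Sigma).$$
Then $\pm E\preceq\epsilon B$ and $(\mathcal L-\mu\Pi)w=Ew$. Also $w^\top\mathcal Lw\le\frac{1+\epsilon}{1-\epsilon}\mu\le3\mu$. Hence
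$$\sum_i\frac{(\mu_i-\mu)^2}{\mu_i+\mu}(w_i^\top\Pi w)^2=|B^{-1/2}Ew|^2\le\epsilon^2w^\top Bw\le4\epsilon^2\mu.$$
Divide by $\mu$ and use $\mu\le\mu_i+\mu$. ∎

### D.4 Lower bounds

*Proof of Theorem 4.3.1.* If a state $x$ is absent from the $T+\tau_{\max}$ observations, both empirical quadratic forms in (4) vanish at $\mathbf 1_x$. Neither limiting form does. Under the assumption of part 1, the chain therefore covers $\mathcal S$ within $T+\tau_{\max}$ steps with probability at least $\frac12$, from every state. Repeating such attempts gives $t_{\rm cov}\le2(T+\tau_{\max})$.

For part 2, the Markov chain central limit theorem shows that $\sqrt T(\widehat\Sigma_{xx}/\pi_x-1)_{x\in\mathcal S}$ converges in distribution to a centered Gaussian vector $G$. With $q=\mathbf 1_x/\pi_x-\mathbf 1_y/\pi_y$, reversibility gives
$$\operatorname{Var}(G_x-G_y)=\big(q,(I+P)(I-P)^{-1}q\big)_\pi\ge\tfrac25\big(q,(I-P)^{-1}q\big)_\pi=\tfrac25\rho(x,y),$$
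where the inverse is taken on functions of mean zero.

The majorizing measure theorem (Talagrand, 1987) states that the expected maximum of a centered Gaussian vector is comparable to $\gamma_2$ of its increment metric. Together with (5), it gives $\mathbb E\max_x|G_x|\ge c\sqrt{t_{\rm cov}}$. The median of a norm of a centered Gaussian vector is comparable to its mean (Ledoux & Talagrand, 1991, Section 3.1). So $\max_x|G_x|>c\sqrt{t_{\rm cov}}$ with probability at least $\frac12$, after decreasing $c$.

For a pair with $\rho(x,y)=\rho_*$, the one-dimensional Gaussian tail shows that $\max_x|G_x|>c\sqrt{t_{\rm hit}\log(1/\delta)}$ with probability greater than $\delta$. Taking the larger of the two thresholds gives
$$\mathbb P\big(\max_x|G_x|>\sqrt A\big)>\delta,\qquad A=c\big(t_{\rm cov}+t_{\rm hit}\log(1/\delta)\big).$$
Set $T=\lfloor A/\epsilon^2\rfloor$ and let $\epsilon\to0$. Convergence in distribution proves the claim. ∎

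## References

Blaschke, T., Berkes, P., & Wiskott, L. (2006). What is the relation between slow feature analysis and independent component analysis? *Neural Computation, 18*.

Cheng, D., Cheng, Y., Liu, Y., Peng, R., & Teng, S.-H. (2015). Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496.

Dayan, P. (1993). Improving generalization for temporal difference learning: The successor representation. *Neural Computation, 5*.

Ding, J., Lee, J. R., & Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Annals of Mathematics, 175*. arXiv:1004.4371.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability, 3*.

Hsu, D., Kakade, S. M., & Zhang, T. (2011). Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672.

Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesvári, C., & Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Annals of Applied Probability, 29*. arXiv:1708.07367.

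Kahn, J., Kim, J. H., Lovász, L., & Vu, V. H. (2000). The cover time, the blanket time, and the Matthews bound. *FOCS 2000*.

Klus, S., Nüske, F., Koltai, P., Wu, H., Kevrekidis, I., Schütte, C., & Noé, F. (2018). Data-driven model reduction and transfer operator approximation. *Journal of Nonlinear Science, 28*.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Levin, D. A., & Peres, Y. (2017). *Markov Chains and Mixing Times* (2nd ed.). American Mathematical Society.

Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics, 11*.

Matthews, P. (1988). Covering problems for Markov chains. *Annals of Probability, 16*.

Qiu, J., Wang, C., Liao, B., Peng, R., & Tang, J. (2020). A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. *NeurIPS 2020*. arXiv:2008.02464.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis, 164*.

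Seabrook, E., & Wiskott, L. (2024). What is the relation between Slow Feature Analysis and the Successor Representation? arXiv:2409.16991.

Spielman, D. A., & Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing, 40*.

Sprekeler, H. (2011). On the relation of slow feature analysis and Laplacian eigenmaps. *Neural Computation, 23*.

Stachenfeld, K. L., Botvinick, M. M., & Gershman, S. J. (2017). The hippocampus as a predictive map. *Nature Neuroscience, 20*.

Stahl, H. R. (2013). Proof of the BMV conjecture. *Acta Mathematica, 211*.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica, 159*.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability, 16*.

Tropp, J. A. (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.

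van Handel, R. (2018). Chaining, interpolation and convexity II: The contraction principle. *Annals of Probability, 46*.

Webber, R. J., Thiede, E. H., Dow, D., Dinner, A. R., & Weare, J. (2021). Error bounds for dynamical spectral estimation. *SIAM Journal on Mathematics of Data Science, 3*.

Wiskott, L., & Sejnowski, T. J. (2002). Slow feature analysis: Unsupervised learning of invariances. *Neural Computation, 14*.

Wolfer, G., & Kontorovich, A. (2019). Estimating the mixing time of ergodic Markov chains. *COLT 2019*. arXiv:1902.01224.
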